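# One Forbidden Subframe: A Decidability Dichotomy for Modal Logics

Claude

*Autonomous unpublished manuscript*

**Abstract.** A universal first-order condition on Kripke frames amounts to a finite list of forbidden subframes. We determine which modal logics are decidable when this list has one entry: Satisfiability over the frames that omit a finite frame $H$ is undecidable if and only if $H$ is an irreflexive forest, directed away from its roots, that has a component with at least three worlds. We extend the classification to all finite lists of forests. In particular, forbidding the path with three worlds gives an undecidable uni-modal logic, which has a one-line Sahlqvist axiom.

## 1 Introduction

Many modal logics are specified by a first-order condition on the accessibility relation. Ladner [13] determined the complexity of the best-known examples, and later work has treated whole families of conditions at once [8, 15, 16]. Hemaspaandra and Schnoor [9] asked how simple a condition with an undecidable logic can be. They found one that uses only universal quantifiers and no equality.

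In the course of their proof, they point out that universal formulas describe graph properties given by finite forbidden subgraphs. This suggests a measure of simplicity that does not depend on syntax, namely the number and size of the forbidden subframes. We study the first case: *Which modal logics defined by a single forbidden subframe are decidable?*

One might expect all of them to be. An undecidability proof usually has to close the squares of a grid, and it has to bring the entire grid within reach of one world. In [9], separate conjuncts perform these tasks, and each conjunct excludes many subframes. A single forbidden subframe has to perform both tasks, and in a classification we do not get to choose it.

We show that undecidability is in fact the rule. If the forbidden frame is not a forest, then the logic is simply $\mathsf K$. If it is a forest consisting of isolated worlds and isolated edges, then the logic is decidable. Every other forest gives a coRE-complete satisfiability problem. The same boundary holds for every nonempty finite set of forbidden forests: The logic is decidable exactly if one of them consists of isolated worlds and edges.

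The smallest undecidable cases are the path $\bullet\to\bullet\to\bullet$ and the fork $\bullet\leftarrow\bullet\to\bullet$. Thus transitivity and functionality, which both give decidable logics, give undecidable ones when we keep only one of the subframes that they forbid. For the path, we obtain that the smallest normal modal logic containing

$$\neg\Big(p\wedge\Box\neg(p\vee r)\wedge\Diamond\big(q\wedge\Box\neg(p\vee q)\wedge\Diamond(r\wedge\Box\neg(p\vee q\vee r))\big)\Big)\tag{1}$$

is undecidable.

Section 3 compares these results with earlier ones, and Section 4 states them precisely. The proofs are in Section 5, with an overview in Section 5.1.

## 2 Preliminaries

Modal formulas are built from propositional variables with $\neg$, $\wedge$, and $\Box$. The other connectives and $\Diamond$ are abbreviations, and we write $\Rightarrow$ for implication. A *frame* is a nonempty directed graph $(W,R)$, possibly with loops, and a *model* is a frame with a valuation. Satisfaction is defined as usual [2]. A formula is *globally* satisfied in a model if it is true at all of its worlds.

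For distinct worlds $x,y$, we write $x\sim y$ if $xRy$ and $yRx$. We write $x\to y$, and speak of an *arrow*, if $xRy$ but not $yRx$. Two worlds are *adjacent* if there is an edge between them in at least one direction.

*Subframes* are always induced. A frame *contains* $H$ if it has a subframe isomorphic to $H$. For a set $\mathcal H$ of finite frames, a frame or model is *$\mathcal H$-free* if it contains no member of $\mathcal H$. We denote disjoint union by $\sqcup$.

A *forest* is a finite frame without directed cycles, and in particular without loops, in which every world has at most one predecessor. A *tree* is a connected forest. A *subtree* is any subframe that is a tree. We call a tree *forked* if its root has at least two children, and we call a forest *thin* if each of its components has at most two worlds.

If $\mathcal H$ is finite, then a universal first-order formula $\hat\psi_{\mathcal H}$ over $R$ and $=$ defines the $\mathcal H$-free frames. In the notation of [8, 9], the logic of these frames is $\mathsf K(\hat\psi_{\mathcal H})$. Logics of this form are called *universal elementary*. We write $\hat\psi_H$ for $\hat\psi_{\{H\}}$, and study the following problem for fixed $\mathcal H$:

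> *Problem:* $\mathsf K(\hat\psi_{\mathcal H})$-SAT
>
> *Input:* A modal formula $\phi$
>
> *Question:* Is $\phi$ true at some world of some $\mathcal H$-free model?

The *global* variant asks for a model that globally satisfies $\phi$. The two *finite* variants additionally require the model to be finite.

## 3 Relation with previous work

Hemaspaandra [7] gave a universal formula for which global satisfiability is undecidable. Hemaspaandra and Schnoor [9] obtained undecidability of local satisfiability, without equality, by forcing a world that sees the entire grid. We use this idea as well, but we have to derive the necessary edges from the given forbidden frame.

The closest earlier results are those of Kieroński, Michaliszyn, and Otop [11, 16]. They showed that three first-order variables suffice for undecidability, that this also holds over finite models, and that one clause is enough. Their condition for global satisfiability says, in essence, that any two one-way successors of a world are adjacent. A clause generally forbids several subframes, and this one forbids the fork with every placement of loops. Two ideas in our proof come from their work: building a grid by closing triangles, and using symmetric edges to switch a condition off.

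These results provide individual undecidable logics, with conditions designed for the purpose. Our result applies to a prescribed forbidden frame of any shape, and it identifies all decidable cases. We know of no earlier undecidable example with only one forbidden subframe.

On the positive side, satisfiability is decidable for all universal Horn conditions [16] and for all universal conditions that imply transitivity [15]. Michaliszyn [14] recently proved that no algorithm can tell whether an arbitrary universal formula defines a decidable logic. An effective classification is therefore possible only for restricted families. The families treated here contain both decidable and undecidable logics, and the two kinds can be told apart by inspection.

Axioms that express the absence of a subframe go back to Fine [5], who proved the finite model property for transitive subframe logics. Wolter [17] studied subframe logics without transitivity. Undecidable finitely axiomatizable modal logics are well known [10, 12], including some with Sahlqvist axioms [4]. What Corollary 1 below adds is that the axiom excluding *any* tree with at least three worlds gives such a logic.

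## 4 Main Result

The following theorem answers the question from the introduction.

**Theorem 1.** *Let $H$ be a finite frame.*

1. *If $H$ is not a forest, then $\mathsf K(\hat\psi_H)=\mathsf K$, and $\mathsf K(\hat\psi_H)$-SAT is PSPACE-complete.*
2. *If $H$ is a thin forest, then $\mathsf K(\hat\psi_H)$-SAT is in NEXPTIME.*
3. *If $H$ is any other forest, then $\mathsf K(\hat\psi_H)$-SAT is coRE-complete.*

The first part is easy. Every satisfiable modal formula has a finite tree model [2], and all subframes of a tree are forests. Hence the logic is $\mathsf K$, whose complexity is known from [13]. The other two parts are special cases of the following result.

**Theorem 2.** *Let $\mathcal H$ be a nonempty finite set of forests.*

1. *Suppose that $\mathcal H$ has a thin member with $c$ components. If a formula with $n$ subformulas is satisfiable (globally satisfiable) in an $\mathcal H$-free model, then it is so in one with at most $c\cdot4^n+1$ worlds. Hence $\mathsf K(\hat\psi_{\mathcal H})$-SAT and its global and finite variants are in NEXPTIME.*
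2. *Suppose that $\mathcal H$ has no thin member. Then $\mathsf K(\hat\psi_{\mathcal H})$-SAT and its global variant are coRE-complete, and both finite variants are undecidable.*

For example, satisfiability remains undecidable if we forbid both the path and the fork, and with them every tree that has more than two worlds.

We do not determine the exact complexity in the first case. Since all reflexive frames are $\mathcal H$-free, the logic lies between $\mathsf K$ and $\mathsf{S4}$, so $\mathsf K(\hat\psi_{\mathcal H})$-SAT is PSPACE-hard [13]. In the second case, membership in coRE follows from the standard translation into first-order logic.

Before proving Theorem 2, we note two consequences. For a tree $T$, take a variable $p_v$ for each $v\in T$, and define, starting at the leaves,

$$\delta_v:=p_v\wedge\bigwedge_{u\ne v}\neg p_u\wedge\bigwedge_{u\text{ not a child of }v}\Box\neg p_u\wedge\bigwedge_{u\text{ a child of }v}\Diamond\delta_u .$$

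Let $\delta_T$ be the formula belonging to the root.

**Corollary 1.** *For every tree $T$ with at least three worlds, the normal modal logic axiomatized by the Sahlqvist formula $\neg\delta_T$ is undecidable. So is the normal modal logic axiomatized by (1).*

*Proof.* If a frame contains $T$, then we satisfy $\delta_T$ by making each $p_v$ true only at the copy of $v$. Conversely, if $\delta_T$ is satisfied, then witnesses for its diamonds, chosen from the root downwards, induce a copy of $T$. Thus $\neg\delta_T$ is valid in exactly the $T$-free frames.

The formula $\delta_T$ is built from variables and negative formulas with $\wedge$ and $\Diamond$, so $\neg\delta_T$ is a Sahlqvist formula. By Sahlqvist's theorem [2], the logic axiomatized by such a formula is the logic of the frames in which it is valid. This logic is $\mathsf K(\hat\psi_T)$, and Theorem 1 applies.

In the same way, (1) is a Sahlqvist formula that is valid in exactly the frames satisfying

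$$\forall xyz\,\big(xRy\wedge yRz\Rightarrow xRx\vee xRz\vee yRx\vee yRy\vee zRx\vee zRy\vee zRz\big).$$

Any $x,y,z$ violating this clause are distinct. Hence the clause forbids precisely the path with three worlds. ∎

**Corollary 2.** *Every universal elementary modal logic other than $\mathsf K$ extends one of the undecidable logics from Corollary 1.*

*Proof.* If $\hat\psi$ is universal and $\mathsf K(\hat\psi)\neq\mathsf K$, then some tree violates $\hat\psi$. Extend it to a tree $T$ with at least three worlds. Universal formulas are preserved under subframes, so every $\hat\psi$-frame is $T$-free. ∎

## 5 Proof of the main result

We prove the second part of Theorem 2 in Sections 5.1–5.5, where $\mathcal H$ is a fixed nonempty finite set of forests without a thin member. The first part is proved in Section 5.6.

### 5.1 Tilings of the grid

Let $e_1=(1,0)$ and $e_2=(0,1)$. A *domino system* $\mathcal D=(Q,N_1,N_2)$ consists of a finite set $Q$ of tiles and relations $N_1,N_2\subseteq Q^2$. It *tiles* $\Gamma\in\{\mathbb N^2,\mathbb Z^2,\mathbb Z_m^2\}$ if there is a map $f\colon\Gamma\to Q$ with $(f(x),f(x+e_i))\in N_i$ for all $x\in\Gamma$ and $i\in\{1,2\}$. We use the following results of Berger [1] and of Gurevich and Koryakov [6]; see also [3].

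**Theorem 3.** *A domino system tiles $\mathbb N^2$ if and only if it tiles $\mathbb Z^2$, and the set of these systems is coRE-complete. The systems that tile some torus $\mathbb Z_m^2$ are recursively inseparable from those that do not tile $\mathbb N^2$.*

Our reduction has four ingredients.

1. We replace $\mathcal H$ by one tree $T$. The remaining components of a forbidden forest are placed next to the rest of the model.
2. We give each world a *sort*, and use a modal formula to prohibit edges between certain sorts. Suppose that some worlds carry the edges of $T$, and that their sorts permit only one further edge among them. Since $T$ is forbidden, this edge must be present.
3. Since the conclusion depends on the sorts, the same tree can implement many different rules. Some of them close the squares of the grid. The others keep the grid at bounded distance from one world.
4. In the intended model, worlds of unrelated sorts are joined in both directions, so they never occur together in a forest. This keeps the rules from interfering with one another.

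### 5.2 From forests to a single tree

The following lemma selects $T$. It also provides a set $\mathcal T$ of trees that the intended model will have to avoid. We identify isomorphic frames.

**Lemma 1.** *There are a set $\mathcal T$ of trees, a tree $T\in\mathcal T$, and a possibly empty forest $G$ with the following properties.*

1. *Every member of $\mathcal T$ has at least three worlds, and no proper subtree of $T$ is in $\mathcal T$.*
2. *No member of $\mathcal T$ with fewer worlds than $T$ is forked. If $T$ is not forked, then no member of $\mathcal T$ is.*
3. *$T\sqcup G\in\mathcal H$.*
4. *If $F$ is a $\mathcal T$-free frame, then $F\sqcup G$ is $\mathcal H$-free.*

*Proof.* Call a set $\mathcal S$ of trees *safe* if it is closed under subtrees and every member of $\mathcal H$ has a component outside $\mathcal S$. The trees with at most two worlds form a safe set, since $\mathcal H$ has no thin member. A forest has finitely many components, so the union of a chain of safe sets is safe. Hence there is a maximal safe set $\mathcal S$ containing the trees with at most two worlds.

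Let $\mathcal T$ consist of the trees outside $\mathcal S$ all of whose proper subtrees are in $\mathcal S$. This set is nonempty because $\mathcal H$ is. If $\mathcal T$ has a forked member, let $T$ be a forked member with the fewest worlds. Otherwise, let $T$ be any member. This gives properties 1 and 2.

The set $\mathcal S\cup\{T\}$ is closed under subtrees and is not safe. Therefore some $H\in\mathcal H$ has all of its components in $\mathcal S\cup\{T\}$. Choose such an $H$ with the least number $j$ of components isomorphic to $T$. Since $\mathcal S$ is safe, $j\ge1$. We obtain $G$ by deleting one of these components, which gives property 3.

If $F$ is $\mathcal T$-free, then all of its subtrees are in $\mathcal S$. So all subtrees of $F\sqcup G$ are in $\mathcal S\cup\{T\}$, and the only copies of $T$ among them are $j-1$ components of $G$. By the choice of $j$, the frame $F\sqcup G$ contains no member of $\mathcal H$. ∎

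Fix $\mathcal T$, $T$, and $G$ as in the lemma. We choose a subtree $S=\{t_1,t_2,t_3\}$ of $T$, where $t_1$ is the root of $T$.

- In the *fork case*, $T$ is forked, and $t_2,t_3$ are two children of $t_1$.
- In the *path case*, $T$ is not forked, $t_2$ is the only child of $t_1$, and $t_3$ is a child of $t_2$.

Let $T_i$ be the set of worlds in $T\setminus S$ whose nearest ancestor in $S$ is $t_i$. In the path case, $T_1$ is empty.

### 5.3 Expressing the grid: The frames

We now describe the central part of the intended model. It is a triangulated grid together with a *hub* $h$. In the fork case, the hub cannot have arrows to all grid worlds, since this would create forks. It will instead reach them through *relays* $r_x$.

Let $e_3=(-1,-1)$ in the path case and $e_3=(1,1)$ in the fork case. Let $D=\{e_1,e_2,e_3\}$.

**Definition 1.** Let $\Gamma$ be $\mathbb Z^2$, or $\mathbb Z_m^2$ where $4$ divides $m$. The frame $B(\Gamma)$ has the following worlds and arrows, for all $x\in\Gamma$ and $e\in D$.

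- In the path case, the worlds are $\Gamma\cup\{h\}$, and the arrows are
$$x\to x+e,\qquad h\to x.$$
- In the fork case, the worlds are $\Gamma\cup\{r_x\mid x\in\Gamma\}\cup\{h,\ell\}$, and the arrows are
$$x\to x+e,\qquad x\to h,\qquad x\to r_x,\qquad r_x\to x+e,\qquad r_x\to\ell .$$

The *sort* of a world is the world of $B(\mathbb Z_4^2)$ obtained by reducing coordinates modulo $4$. The worlds $h$ and $\ell$ are their own sorts. We put $u\sim v$ whenever the sorts of $u$ and $v$ are distinct, are not joined by one of the above arrows, and are not the pair $\{h,\ell\}$. There are no other edges.

The symmetric edges destroy almost all subtrees.

**Lemma 2.** *In the fork case, $B(\Gamma)$ has no subtree with three or more worlds. In the path case, every such subtree is forked.*

*Proof.* A tree with at least three worlds has a three-world subtree containing its root. This is a path $u\to z\to v$ or a fork $u\leftarrow z\to v$, where $u$ and $v$ are distinct and not adjacent. It suffices to show that $z=h$. Indeed, in the fork case no arrow leaves $h$, so this is impossible. In the path case no arrow enters $h$, so the subtree is a fork.

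Suppose that $z\neq h$. The worlds $h$ and $\ell$ are adjacent to all other worlds, except to each other. They cannot form the pair $\{u,v\}$, because in the fork case no arrow leaves either of them and no world has arrows to both. Also $z\ne\ell$. Thus each of $u,z,v$ is a grid world or a relay.

Call $x$ the *position* of both $x$ and $r_x$. Along an arrow, the position changes by an element of $D\cup\{0\}$. So the positions of $u$ and $v$ differ by an integer vector $a$ with entries between $-2$ and $2$. If $a$ is congruent modulo $4$ to a vector with entries in $\{-1,0,1\}$, then it equals that vector. Consequently, if the sorts of $u$ and $v$ are equal or joined by an arrow, then $u$ and $v$ are themselves equal or joined by an arrow. In all other cases $u\sim v$. Each possibility is a contradiction. ∎

### 5.4 Expressing the grid: The modal formulas

Let $\Sigma_0=B(\mathbb Z_4^2)$. We first list the triples of sorts to which we want to apply the forbidden tree.

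**Definition 2.** The *rules* are the following triples, where $\sigma\in\mathbb Z_4^2$ and $e,e'\in D$. In the path case, they are

- (P1) $(h,\ \sigma,\ \sigma+e)$,
- (P2) $(\sigma,\ \sigma+e,\ \sigma+e+e')$ for $e\ne e'$.

In the fork case, they are

- (F1) $(\sigma,\ \sigma+e,\ h)$,
- (F2) $(\sigma,\ \sigma+e,\ r_\sigma)$,
- (F3) $(\sigma,\ r_\sigma,\ h)$,
- (F4) $(r_\sigma,\ h,\ \ell)$,
- (F5) $(\sigma,\ \sigma+e,\ \sigma+e_3)$ for $e\neq e_3$.

The three entries of a rule are distinct. In the fork case, no arrow of $\Sigma_0$ leads from the second or third entry of a rule to the first.

For a rule $\rho$, we write $\rho(t_i)$ for its $i$-th entry. Each rule now receives its own sorts for the rest of $T$.

**Definition 3.** The frame $\Sigma$ of all *sorts* is obtained from $\Sigma_0$ in two steps.

1. For each rule $\rho$ and each $v\in T\setminus S$, add a new *auxiliary* sort $\rho(v)$. For $u\in T$, the edges between $\rho(v)$ and $\rho(u)$ are the same as those between $v$ and $u$ in $T$. For every sort $\tau\notin\rho(T)$ that is auxiliary or in $\Sigma_0$, put $\rho(v)\sim\tau$.
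2. Take the disjoint union with $G$.

For each sort $\sigma\in\Sigma$, take a variable $p_\sigma$ and let

$$\chi_\sigma:=p_\sigma\wedge\bigwedge_{\tau\ne\sigma}\neg p_\tau\wedge\bigwedge_{\text{not }\sigma R\tau}\Box\neg p_\tau\wedge\bigwedge_{\sigma\to\tau,\ \tau\notin\Sigma_0}\Diamond\chi_\tau .$$

A world of a model that satisfies $\chi_\sigma$ is a *$\sigma$-world*.

The recursion terminates, since the arrows into sorts outside $\Sigma_0$ lead downwards in $T$ or in $G$.

An edge from a $\sigma$-world to a $\tau$-world is possible only if $\sigma R\tau$ in $\Sigma$. In particular, $\sigma$-worlds are irreflexive. Moreover, if $\sigma\to\tau$ and a $\sigma$-world $x$ is adjacent to a $\tau$-world $y$, then $x\to y$. We use these facts without further mention.

**Lemma 3.** *Let $M$ be an $\mathcal H$-free model that has a $v$-world for every root $v$ of $G$. Let $\rho$ be a rule, and let $x_i$ be a $\rho(t_i)$-world for $i=1,2,3$.*

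1. *In the path case, if $x_1\to x_2\to x_3$, then $x_1$ and $x_3$ are adjacent.*
2. *In the fork case, if $x_2\leftarrow x_1\to x_3$, then $x_2$ and $x_3$ are adjacent.*

*Proof.* Otherwise, $f(t_i)=x_i$ is an isomorphism from $S$ onto a subframe of $M$. Put $\rho(v)=v$ for $v\in G$. Using the assumption on the roots of $G$ and the diamonds in the formulas $\chi_\sigma$, extend $f$ downwards to all of $T\sqcup G$, so that $f$ preserves edges and each $f(v)$ is a $\rho(v)$-world.

The sorts $\rho(v)$ are distinct, so $f$ is injective. If $u,v$ are not both in $S$ and there is no edge from $u$ to $v$, then there is none from $\rho(u)$ to $\rho(v)$, and hence none from $f(u)$ to $f(v)$. Thus $M$ contains $T\sqcup G$, which belongs to $\mathcal H$. This is a contradiction. ∎

### 5.5 coRE-hardness of satisfiability

We can now define the reduction.

**Definition 4.** Let $\mathcal D=(Q,N_1,N_2)$ be a domino system. We use the tiles as new variables, and let $[q]$ be $q\wedge\bigwedge_{q'\ne q}\neg q'$. Write $0$ for the sort $(0,0)$. In the path case, let

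$$\iota:=\chi_h\wedge\Diamond\chi_0,\qquad\beta_\sigma:=\top .$$

In the fork case, let

$$\iota:=\chi_0\wedge\Diamond\chi_h,\qquad\beta_\sigma:=\Diamond(\chi_{r_\sigma}\wedge\Diamond\chi_\ell).$$

In both cases, define

$$\gamma_\sigma:=\bigvee_{q\in Q}\Big([q]\wedge\bigwedge_{i=1,2}\Box\Big(p_{\sigma+e_i}\Rightarrow\bigvee_{(q,q')\in N_i}[q']\Big)\Big),$$

$$\theta:=\bigwedge_{\sigma\in\mathbb Z_4^2}\Big(p_\sigma\Rightarrow\beta_\sigma\wedge\gamma_\sigma\wedge\bigwedge_{e\in D}\Diamond\chi_{\sigma+e}\Big),$$

$$\phi_{\mathcal D}:=\Diamond\Big(\Diamond\iota\wedge\bigwedge_{v\text{ a root of }G}\Diamond\chi_v\wedge\bigwedge_{k=1}^4\Box^k\theta\Big).$$

The formula demands $\theta$ only up to a fixed depth. The rules ensure that this depth covers an entire grid.

**Lemma 4.** *If $\phi_{\mathcal D}$ is satisfiable in an $\mathcal H$-free model, then $\mathcal D$ tiles $\mathbb N^2$.*

*Proof.* Let $w$ be a witness for the outer diamond of $\phi_{\mathcal D}$. The conjuncts for the roots of $G$ ensure that Lemma 3 applies. From $\Diamond\iota$ we obtain an $h$-world $z$ and a $0$-world $x_0$. They satisfy $wRzRx_0$ in the path case and $wRx_0Rz$ in the fork case.

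For $\sigma\in\mathbb Z_4^2$, call a $\sigma$-world *anchored* if it satisfies $\theta$ and is adjacent to $z$. The world $x_0$ is anchored. We claim that if $x$ is an anchored $\sigma$-world, $e\in D$, and $y$ is a $(\sigma+e)$-world with $xRy$, then $y$ is anchored.

In the path case, $z\to x\to y$, and (P1) gives $z\to y$. Hence $y$ is reached from $w$ in two steps and satisfies $\theta$.

In the fork case, $x\to y$ and $x\to z$, so (F1) gives $y\to z$. By $\beta_\sigma$, there are an $r_\sigma$-world $r$ and an $\ell$-world $l$ with $x\to r\to l$. Rule (F2) gives $r\to y$, and (F3) shows that $r$ and $z$ are adjacent. If $r\to z$, then (F4) would make $z$ and $l$ adjacent, which their sorts prohibit. Therefore $zRr$. Now $wRx_0RzRrRy$, so $y$ satisfies $\theta$. This proves the claim.

By $\theta$ and the claim, every anchored $\sigma$-world has an arrow to an anchored $(\sigma+e)$-world for each $e\in D$. We use this to assign to every $a\in\mathbb N^2$ an anchored $(a\bmod4)$-world $g(a)$, starting with $g(0,0)=x_0$, such that

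$$g(a)\to g(a+e_1)\quad\text{and}\quad g(a)\to g(a+e_2).\tag{2}$$

We call these the horizontal and the vertical arrow at $a$.

In the path case, choose $g(0,j+1)$ as a successor of $g(0,j)$, and $g(i+1,j)$ as a successor of $g(i,j)$. Then all horizontal arrows are present, as are the vertical arrows in the first column. Suppose that the vertical arrow at $a$ is present, and let $b=a+e_1+e_2$. Applying (P2) to $g(a)\to g(a+e_2)\to g(b)$ gives $g(b)\to g(a)$. Applying (P2) to $g(b)\to g(a)\to g(a+e_1)$ then gives $g(a+e_1)\to g(b)$. This is the vertical arrow at $a+e_1$, so (2) follows by induction on the column.

In the fork case, choose successors along both axes, and choose $g(a+e_3)$ as a successor of $g(a)$ for every $a$. By (F5), the horizontal arrow at $a$ implies the vertical arrow at $a+e_1$. Likewise, the vertical arrow at $a$ implies the horizontal arrow at $a+e_2$. So (2) follows by induction on the sum of the coordinates.

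Finally, each $g(a)$ satisfies $[q]$ for exactly one tile $q$. By (2) and the formulas $\gamma_\sigma$, these tiles form a tiling of $\mathbb N^2$. ∎

For the converse, we have to supply the auxiliary worlds without creating a forbidden forest. This is where we use the particular choice of $T$.

**Lemma 5.** *If $\mathcal D$ tiles $\mathbb Z^2$, then $\phi_{\mathcal D}$ is globally satisfied in an $\mathcal H$-free model. If $\mathcal D$ tiles a torus, then this model can be chosen finite.*

*Proof.* A tiling of $\mathbb Z_m^2$ induces one of $\mathbb Z_{4m}^2$. So we may assume that we have a tiling of some $\Gamma$ as in Definition 1, where $\Gamma$ is finite in the second case.

We extend $B=B(\Gamma)$ to a frame $F$. For every rule $\rho$, every $i$, and every $x\in B$ of sort $\rho(t_i)$, add a new copy of $T_i$, which we call the *$\rho$-attachment* of $x$. Give it the arrows of the subtree $\{t_i\}\cup T_i$, with $x$ in place of $t_i$. The copy of $v$ has sort $\rho(v)$. Then put $x\sim y$ whenever the sorts of $x$ and $y$ are related by $\sim$ in $\Sigma$. Every added world has exactly one incoming arrow, and no arrow leads from an added world into $B$.

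We claim that $F$ is $\mathcal T$-free. Suppose that $U\in\mathcal T$ is a subframe of $F$, and let $U_0=U\cap B$. The set $U_0$ is closed under parents in $U$, so it is empty or a subtree containing the root of $U$. If $|U_0|\geq3$, then by Lemma 2 we are in the path case and $U$ is forked. This contradicts property 2 of Lemma 1. Hence $|U_0|\le2$.

Since $|U|\geq 3$, the tree $U$ contains a world of a $\rho$-attachment for some rule $\rho$. This world is related by $\sim$ to every world of $F$ whose sort is outside $\rho(T)$. So all sorts occurring in $U$ lie in $\rho(T)$, and we can define $k\colon U\to T$ by letting $\rho(k(u))$ be the sort of $u$.

Because $U$ is connected, it either lies within one $\rho$-attachment, or consists of $U_0$ and parts of the $\rho$-attachments of worlds in $U_0$. If $U_0$ has two worlds, then they are joined by an arrow and thus have different sorts. It follows that $k$ is injective. Its image misses an element of $S$, so $|U|<|T|$. By property 2 of Lemma 1, $U$ is not forked.

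We now show that $U$ is isomorphic to a subtree of $T$. It suffices to find an injective map from $U$ to $T$ that preserves edges, since connected subgraphs of a tree are induced. If $|U_0|\le1$, then $k$ is such a map.

Otherwise, $U_0=\{x,y\}$, where $x$ is the root of $U$ and $y$ is its only child. All other worlds of $U$ lie in the $\rho$-attachment of $y$. We have $k(y)\ne t_1$: In the fork case, no arrow leads to $\rho(t_1)$ from another entry of $\rho$. In the path case, $T_1$ is empty, so $k(y)=t_1$ would give $|U|=2$. We therefore obtain the required map by sending $x$ to the parent of $k(y)$ and using $k$ on all other worlds.

Thus $U$ is a proper subtree of $T$, contradicting property 1 of Lemma 1. This proves the claim.

By property 4 of Lemma 1, $F\sqcup G$ is $\mathcal H$-free. Add a reflexive world $w$ with $w\sim x$ for all other worlds $x$. No forest contains $w$, so the frame remains $\mathcal H$-free. It is finite if $\Gamma$ is.

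Let each world of $G$ be its own sort, and give $w$ no sort. Make $p_\sigma$ true at exactly the worlds of sort $\sigma$, and make $q$ true at exactly the elements of $\Gamma$ carrying the tile $q$. Edges between sorted worlds respect the edges of $\Sigma$, and the attachments and $G$ provide the required successors. So every world of sort $\sigma$ satisfies $\chi_\sigma$.

For $x\in\Gamma$ of sort $\sigma$, the only successor of sort $\sigma+e_i$ is $x+e_i$. Hence $x$ satisfies $\gamma_\sigma$, and the arrows of $B$ provide the other conjuncts required by $\theta$. At all remaining worlds, $\theta$ holds vacuously. Since $w$ sees every world, it satisfies the formula under the outer diamond of $\phi_{\mathcal D}$. Since every world sees $w$, the formula $\phi_{\mathcal D}$ holds globally. ∎

*Proof of Theorem 2, part 2.* By Lemmas 4 and 5 and Theorem 3, the computable map $\mathcal D\mapsto\phi_{\mathcal D}$ reduces a coRE-complete problem to both local and global satisfiability.

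For either finite variant, consider the set of systems $\mathcal D$ for which $\phi_{\mathcal D}$ is a positive instance. It contains every system that tiles a torus, and no system that fails to tile $\mathbb N^2$. By Theorem 3, it is undecidable. ∎

### 5.6 Small models for thin forests

It remains to treat the case in which $\mathcal H$ has a thin member with $c$ components. This member is a subframe of the disjoint union of $c$ arrows, so no $\mathcal H$-free frame contains that union. We use this to show that a bounded number of witnesses serves any finite set of worlds. We then merge successive sets of witnesses. Merging could create one of the other forests in $\mathcal H$, and we use Ramsey's theorem to prevent this.

Fix a formula $\phi$ with $n$ subformulas and an $\mathcal H$-free model $M$. The *type* of a world is the set of subformulas of $\phi$ that are true there. We only consider types occurring in $M$. A type $s$ *admits* a type $t$ if $\Box\xi\in s$ implies $\xi\in t$.

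We use the following standard fact, which is proved by induction on subformulas. Suppose that the worlds of a frame are labeled with types so that

- (a) the label of each world admits the labels of its successors, and
- (b) whenever a subformula $\Box\xi$ is missing from the label of a world, $\xi$ is missing from the label of one of its successors.

If we read the valuation from the labels, then every world has its label as its type.

**Lemma 6.** *One can add edges to $M$, keeping it $\mathcal H$-free and preserving all types, so that the following holds. For every finite set $X$ of worlds, there is a set $Y$ of at most $c\cdot 4^n$ worlds such that, for every type $t$, each $x\in X$ that has a successor of type $t$ has one in $Y$.*

*Proof.* Call a pair $(s,t)$ of types *harmless* if $s$ admits $t$ and, in addition, $t$ admits $s$ or one of $s,t$ admits itself. For every harmless pair $(s,t)$, add all edges from worlds of type $s$ to worlds of type $t$. Conditions (a) and (b) still hold, so types are preserved.

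In the new frame, every added edge has a reverse edge or a reflexive endpoint. A subframe that is a forest therefore includes no added edge, and was already a subframe of $M$. So the new model is $\mathcal H$-free.

Now let $X$ be finite. For types $s,t$, let $X_{s,t}$ consist of the worlds in $X$ that have type $s$ and have a successor of type $t$. If this set is nonempty, choose a smallest set $Y_{s,t}$ of worlds of type $t$ that contains a successor of each of its elements. If $(s,t)$ is harmless, then $|Y_{s,t}|=1$.

Otherwise, $s\neq t$, and there are no edges among worlds of type $s$, none among worlds of type $t$, and none from type $t$ to type $s$. By minimality, for every $y\in Y_{s,t}$ there is some $x_y\in X_{s,t}$ whose only successor in $Y_{s,t}$ is $y$. The worlds $x_y$ and $y$ then induce a disjoint union of $|Y_{s,t}|$ arrows, so $|Y_{s,t}|<c$.

There are at most $4^n$ pairs of types, so the union $Y$ of the sets $Y_{s,t}$ is as required. ∎

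*Proof of Theorem 2, part 1.* Let $M,w\models\phi$, and assume that $M$ has the property from Lemma 6. Let $Y_0=\{w\}$. Let $Y_{i+1}$ consist of $w$ and the set that the lemma provides for $Y_0\cup\dots\cup Y_i$. Each $Y_i$ has at most $c\cdot4^n+1$ elements. For $i<j$, every world of $Y_i$ with a successor of some type has a successor of that type in $Y_j$. These properties are inherited by subsequences.

List each $Y_i$ without repetitions. By the pigeonhole principle and the infinite Ramsey theorem, we can pass to an infinite subsequence, again numbered $Y_0,Y_1,\dots$, with the following properties.

- All sets have the same size $k$, say $Y_i=\{y_i^1,\dots,y_i^k\}$.
- The type of $y_i^a$ depends only on $a$.
- Whether $y_i^aRy_j^b$ holds, and whether $y_i^a=y_j^b$ holds, depend only on $a$, on $b$, and on which of $i<j$, $i=j$, and $i>j$ is true.

Worlds with different upper indices are distinct. Indeed, suppose that $y_i^a=y_j^b$ with $i<j$. Then $y_1^a=y_2^b=y_0^a=y_1^b$, and so $a=b$.

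Define a frame on $\{1,\dots,k\}$ by

$$aR'b\quad\text{if and only if}\quad y_i^aRy_j^b\text{ for some }i,j,$$

and label $a$ with the type of $y_0^a$. Condition (a) holds because every edge comes from an edge of $M$. Condition (b) holds because $y_0^a$ has the required successors in $Y_1$. We thus obtain a model $M'$ in which the type of $w$ occurs, and in which only types from $M$ occur. So $\phi$ is satisfied in $M'$, and it is globally satisfied there if it is globally satisfied in $M$.

To show that $M'$ is $\mathcal H$-free, we prove that every forest $H$ that is a subframe of $M'$ is contained in $M$. By the choice of the subsequence, if $aR'b$ and $i\ge1$, then $y_i^aRy_j^b$ for some $j\in\{i-1,i,i+1\}$.

Give every root $a$ of $H$ the index $i(a)=|H|$. Proceeding downwards, give each child $b$ of a world $a$ an index $i(b)$ with $|i(b)-i(a)|\le1$ and $y_{i(a)}^aRy_{i(b)}^b$. All indices remain positive, since the depth of $H$ is less than $|H|$. Each world receives only one index, since it has at most one parent. The map $a\mapsto y_{i(a)}^a$ is injective and preserves edges. It also preserves non-edges, by the definition of $R'$. Hence $M$ contains $H$.

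This proves the bound on the model size. A nondeterministic algorithm can guess a model of this size, evaluate $\phi$ in it, and check that it contains no member of the fixed finite set $\mathcal H$, all in exponential time. ∎
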